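# Gradient Descent Can Create Surprisingly Many Activation Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of activation patterns of a ReLU network can be exponential in its depth, yet at random initialization it is polynomial in the number of neurons. Hanin and Rolnick, who proved the latter fact, found that the count hardly changes in training, and asked whether a suitably designed task could drive it to its maximum. We prove that designed data can do so. First, one gradient step on three fixed examples turns a He-initialized network of depth $L$ and width $\tilde O(L^4)$ into one whose output changes sign $2^{L-1}$ times on a segment. Second, with arbitrarily small steps, a fixed sequence of regression tasks teaches a randomly initialized network *any* prescribed ReLU network of the same depth and nearly the same width. This result uses small initial weights or weight decay, and ten spare input and output coordinates. It attains the maximum number of patterns up to a logarithmic factor in the width. In both theorems all layers are trained, and the data are fixed before the initialization is drawn.

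## 1 Introduction

A ReLU network with $L$ layers of width $n$ can have about $n^{dL}$ activation patterns on a $d$-dimensional input space [16, 20]. This is a standard explanation of the power of depth. Hanin and Rolnick [9, 10] showed that random networks come nowhere near it: their density of patterns is of order at most $(nL)^d$, as for a single layer with equally many neurons.

Their real concern was training. They distinguished the functions $\mathcal F_{\rm express}$ that an architecture represents from the functions $\mathcal F_{\rm learn}$ that gradient descent reaches with non-vanishing probability, and proposed that the second class is much smaller. Their experiments, including memorization tasks meant to reward many patterns, never raised the count by more than a small factor. They asked whether the exponential bound can be reached if the task is designed for it [10, §4].

We show that it can. Our contributions are:

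- **Few steps suffice** (Theorem 4). From the standard initialization, one step on three examples creates $2^{L-1}$ patterns on a line, in a network with $\tilde O(L^5)$ neurons.
- **Small steps suffice, and reach everything** (Theorem 5). If the data may be chosen freely, then informally
$$\mathcal F_{\rm express}(\text{depth }L,\ \text{width }w)\ \subseteq\ \overline{\mathcal F_{\rm learn}}\big(\text{depth }L,\ \text{width }\tilde O(w+L^2)\big).$$
- **The maximum is nearly attained** (Corollary 6). Training can produce $(cn/(d\log n))^{dL}$ patterns on a $d$-dimensional slice. No choice of weights gives more than $(en/d)^{dL}$.

Section 2 explains how data act as a control on the weights. Section 3 states the theorems and their limitations, and §4 deduces the count. The proofs are in the appendices.

### 1.1 Relation to Prior Work

Asymptotic counts at initialization are obtained in [11, 18], and [18] studies trained networks empirically. Upper bounds after training are known for shallow univariate networks [19]. Milkert, Hyde and Laine [15] maintain $2^L$ regions during training by building them into the initialization and the parameterization. We know of no earlier proof that gradient descent from independent random weights creates superpolynomially many regions. Hardness results for learning oscillatory functions [13] concern samples labelled by the target, so they do not apply to our data.

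Abbe and Sandon [1] prove universality of SGD for a designed network and initialization. We keep both standard and design the data, as in machine teaching [12] and dataset distillation [21].

We borrow several tools. Single large steps are a common model of feature learning [5]. Counting oscillations by folding an interval comes from [7, 20], and we condition on the forward pass as in [22]. We use the balancedness of deep linear networks [4] and convergence arguments from [3, 8, 17]. Lie brackets of gradient fields were used in [14] to count conservation laws.

## 2 How to Think about Training Data

### 2.1 Patterns and Curricula

A network with $L\ge2$ hidden layers of width $n$ computes
$$h_0=x,\qquad z_\ell=W_\ell h_{\ell-1}+b_\ell,\qquad h_\ell=(z_\ell)_+,\qquad \mathcal N(x;\theta)=z_{L+1}.$$
The *activation pattern* of $x$ is the set $S$ of hidden neurons that are *on*, meaning that their pre-activation is positive. The inputs with pattern $S$ form a convex region on which $\mathcal N$ is affine. We write $P_S(\theta)$ for its linear part, a polynomial in the weights.

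The *He initialization* $\theta_0$ has independent centered Gaussian entries. Weights have variance $2/\text{fan-in}$ and biases have variance $\sigma^2\le1$.

**Definition 1 (Curricula).** *A task is a finite list of examples, with loss $\frac12\sum_i|\mathcal N(x_i;\theta)-y_i|^2$. A curriculum is a deterministic finite list of tasks, each with a duration $T$. Gradient descent with learning rate $\eta$ takes $\lfloor T/\eta\rfloor$ steps on each task in turn.*

An input is *regular* if no hidden pre-activation vanishes there. A gradient flow is *regular* if its current training inputs are regular at all times. Regular flows depend continuously on their starting points.

### 2.2 Data as a Control

We say that a path of parameters can be *followed* using certain information if it is a uniform limit, up to a change of time, of regular gradient flows whose curricula depend only on that information. The limit may be iterated over several accuracy parameters.

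Almost sure convergence implies convergence in probability. So if the path is random but the information is not, one curriculum achieves any desired accuracy with probability as close to $1$ as we like.

**Lemma 1 (Steering).** *Suppose $\dot\theta=\nabla_\theta\langle Y(t),P_S(\theta)\rangle$ with $Y$ continuous, and a base input $x$ is regular with pattern $S$ along the path. Then the path can be followed using only $Y$ and $x$.*

**Lemma 2 (Tracking).** *Let $F(\theta)$ list the outputs at finitely many inputs that remain regular.*

*(a) Suppose $dF\,dF^{\top}\succeq\gamma^2I$ on a ball about $\theta(0)$ of radius greater than $|F(\theta(0))-y|/\gamma$. Then gradient flow on $\frac12|F-y|^2$ converges to zero loss, and its length is at most $|F(\theta(0))-y|/\gamma$.*

*(b) Let $y(t)$ be smooth with $y(0)=F(\theta(0))$. Its lift is the path whose velocity is the shortest solution of $dF\,\dot\theta=\dot y$. While $dF$ is onto, the lift can be followed using only the inputs and $y$.*

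Once the pattern is fixed and the neurons that are off are deleted, the network is linear. Its *imbalances* are $\Delta_\ell=W_{\ell+1}^\top W_{\ell+1}-W_\ell W_\ell^\top$. For matrices $U_\ell,V,O$ with orthonormal columns and a positive diagonal matrix $\Sigma$, let $B(U,\Sigma,V,O)$ be the network
$$W_\ell=U_\ell\Sigma U_{\ell-1}^\top\quad(1\le \ell\le L+1),\qquad U_0=V,\quad U_{L+1}=O .$$

**Lemma 3 (Balanced Networks).** *For a linear network with linear part $P$:*

*(a) The paths in Lemmas 1 and 2 conserve $\Delta_\ell-b_\ell b_\ell^\top$.*

*(b) If all $\Delta_\ell=0$ and $P=O\Sigma^{L+1}V^\top$, the weights equal $B(U,\Sigma,V,O)$ for some $U$. Bounds on $P$ and on the $\Delta_\ell$ imply a bound on the weights.*

*(c) A path $B(U,\Sigma(t),V(t),O(t))$ with $V^\top\dot V=O^\top\dot O=0$ satisfies the equation of Lemma 1, with $Y$ independent of $U$.*

These lemmas are proved in Appendix A.

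## 3 Main Results

### 3.1 Formal Statements

In both theorems, $C$ is an absolute constant.

**Theorem 4 (One Step, Exponentially Many Patterns).** *Let $\mathcal N$ have $n_{\rm in}\ge2$ inputs, one output, and width $n\ge Cn_{\rm in}L^4\log n$. There are three examples $(x_i,y_i)$, with entries at most $n^{14}$ in absolute value, such that the following holds with probability at least $1-1/n$. After one gradient step from $\theta_0$ with learning rate $n^{-14}$, the output changes sign at least $2^{L-1}$ times on the segment $[x_1,x_3]$. In particular, at least $2^{L-1}$ activation patterns occur there.*

The step changes each weight matrix by $O(L^2)$ in Frobenius norm. For comparison, each $n\times n$ matrix starts with norm about $\sqrt{2n}$.

**Theorem 5 (Every Network Can Be Taught).** *Let $f:\mathbb R^d\to\mathbb R$ be computed by a ReLU network with $L$ hidden layers of width at most $w$, where $w\ge d$. Let $\mathcal N$ have $L$ hidden layers of width*
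$$n\ \ge\ C\,(w+L^2)\log n,$$
*with $d+7$ inputs and $4$ outputs, and let $\sigma>0$. For every $\varepsilon>0$ and every sufficiently small $\rho>0$ there is a curriculum with the following property. For all sufficiently small learning rates, gradient descent from $\rho\theta_0$ ends, with probability at least $1-1/n$, at a network whose first output satisfies*
$$\sup_{x\in[0,1]^d}\big|\mathcal N_1(x,1,0,\dots,0)-f(x)\big|\le\varepsilon .$$
*The same holds from $\theta_0$ itself if gradient descent applies any fixed positive weight decay to all parameters.*

The proofs are in Appendices B and C.

### 3.2 Geometric Intuition

Many patterns require the layers to cooperate. In Theorem 4 this is possible because, near a fixed input, all layers of a random network have almost the same statistics. One choice of labels therefore writes almost the same map into all of them. After the step, each layer essentially reads two numbers $p,q$ from the layer below. The neurons that were on at $x_1$ and off at $x_3$ respond to $q$ alone, with random signs, so together they compute $|q|$. We tune the labels so that each layer sends $u=q/p$ to approximately
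$$\frac{32|u|}{1+u}-2 .$$
This map folds $[-\frac18,\frac18]$ twice over itself.

In Theorem 5 the difficulty is that the teacher never sees the weights. A linear regression task first makes every layer nearly rank two, so that each neuron is described by a point in a plane. We then split this plane repeatedly into sectors. Eventually the neurons in each sector act as one neuron, and the network is a *known* narrow network, although the teacher does not know which neuron lies in which sector. A Lie bracket computation shows that this narrow network can be steered to a rescaled copy of any nearby network. One of these computes a multiple of $f$.

### 3.3 Are the Theorems Sharp?

The count in §4 shows that Theorem 5 requires $n\ge w/(2e)$. Its width is therefore optimal up to the logarithm when $w\ge L^2$.

Both results use artificial data. The step in Theorem 4 is large in operator norm, and we do not claim that it fits the three examples. The labels in Theorem 5 are not values of $f$, and we bound neither their size nor the training time. We do not know whether polynomially many small steps can create exponentially many patterns.

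There is no conflict with the theorem of [10], which assumes bounds on gradients and on bias densities. Our results show that training need not preserve those bounds.

## 4 Reaching the Maximum Number of Patterns

On a $d$-dimensional affine slice, each layer refines a pattern in at most $\sum_{j\le d}\binom nj\le(en/d)^d$ ways. Hence at most $(en/d)^{dL}$ patterns occur.

**Corollary 6.** *Let $w=\lfloor n/(2C\log n)\rfloor\ge\max(d,L^2)$. In the setting of Theorem 5, some curriculum produces, with probability at least $1-1/n$, at least $\lfloor w/d\rfloor^{dL}$ activation patterns on a $d$-dimensional unit cube.*

*Proof.* Put $q=\lfloor w/d\rfloor$. Let $Z$ be the zigzag with $q$ pieces, each mapping onto $[0,1]$. As in [16], $f(x)=\sum_iZ^{\circ L}(x_i)$ is computed with depth $L$ and width $w$. Its maximal affine pieces are $q^{dL}$ cubes.

Suppose $f$ were a uniform limit of continuous functions with fewer convex affine pieces. Along a subsequence, the closed pieces would converge in the Hausdorff metric to convex sets covering $[0,1]^d$. On each limit set with interior, $f$ would be affine, so that set would lie in a single cube. Fewer than $q^{dL}$ such sets cannot cover. Now apply Theorem 5 with $\varepsilon$ small. ∎

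## 5 Conclusion

Gradient descent from random weights can realize nearly all the expressivity of a deep ReLU network. The small pattern counts seen in practice therefore cannot be explained by the architecture, the initialization and the optimizer alone. An upper bound valid throughout training must also restrict the data or the amount of training.

## A Proofs of Lemmas 1–3

**Lemma 1.** By piecewise constant approximation, assume $Y$ is constant on $[0,T]$. Use the inputs $x+\xi e_i$ with labels $y_i=\Lambda Ye_i/\xi$, and the input $x$ with label $-\sum_iy_i$, for duration $T/\Lambda$. For small $\xi$, all these inputs have pattern $S$ near the path. Up to a constant, the loss is $-\Lambda\langle Y,P_S\rangle$ plus a polynomial independent of $\Lambda$. Let $\Lambda\to\infty$ and apply Grönwall's inequality. ∎

**Lemma 2.** The residual $g=F-y$ satisfies
$$\tfrac{d}{dt}|g|=-|dF^\top g|^2/|g|\le-\gamma|\dot\theta|\le-\gamma^2|g|,$$
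which gives (a). For (b), change the labels by a small vector $\Delta$ and train to convergence. By the same inequality, both the length of the path and $\int|g|$ are $O(|\Delta|)$. The displacement is therefore within $O(|\Delta|^2)$ of the row space of $dF$, and $dF$ maps it to $\Delta+O(|\Delta|^2)$. Repeating this gives a convergent Euler scheme for the lift. ∎

**Lemma 3.** The outputs are invariant under $(W_\ell,b_\ell,W_{\ell+1})\mapsto(QW_\ell,Qb_\ell,W_{\ell+1}Q^{-1})$. Differentiating at $Q=I$ gives (a).

If all $\Delta_\ell=0$, then $P^\top P=(W_1^\top W_1)^{L+1}$. Thus $W_1=U_1\Sigma V^\top$, and the other layers follow by induction. If the bound in (b) failed, normalizing an unbounded sequence would give a nonzero network with $P=0$ and all $\Delta_\ell=0$. This is impossible.

For (c), substitute $Y=O\Sigma^{-L}\dot\Sigma V^\top+O\Sigma^{1-L}\dot V^\top+\dot O\Sigma^{1-L}V^\top$ into
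$$\nabla_{W_\ell}\langle Y,P\rangle=(W_{L+1}\cdots W_{\ell+1})^\top Y(W_{\ell-1}\cdots W_1)^\top.\qquad∎$$

## B Proof of Theorem 4

Let $c$ be a small absolute constant, on which the implied constants below do not depend. Put
$$\alpha=c/L,\qquad s=L/c^2,\qquad \lambda=\sqrt{n/n_{\rm in}},\qquad \nu=\sqrt{\log n/n}.$$
Choosing $C$ large in terms of $c$ ensures $L\nu\le c\alpha$ and $s/(\alpha\lambda^2)\le c\alpha$.

### B.1 The Network at Initialization

The matrices $G_1=W_1/\lambda$ and $G_\ell=W_\ell$ for $\ell\ge2$ have $N(0,2/n)$ entries. Their operator norms are at most $3$, except with exponentially small probability. Consider the network with these weights and no biases.

Fix orthonormal inputs $x,v$ and put $x'=x\cos\alpha+v\sin\alpha$. At $x$, let $h_\ell$ be the activations and $D_\ell$ the diagonal $0$–$1$ matrix of neurons that are on. Define
$$t_0=v,\quad t_\ell=D_\ell G_\ell t_{\ell-1},\qquad \delta_{L+1}=1,\quad \delta_\ell=D_\ell G_{\ell+1}^\top\delta_{\ell+1}.$$
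Define $h'_\ell,D'_\ell,\delta'_\ell$ likewise at $x'$, and put $r_\ell(u)=(\delta'_\ell+u\delta_\ell)_+$.

**Lemma 7.** *With probability $1-O(n^{-2})$, the following hold in every hidden layer. The vectors $h,h',t,\delta,\delta'$ have norm $1+O(c)$, and*
$$|h-h'|\le2\alpha,\qquad\langle t,h\rangle=O(c\alpha),\qquad\langle t,h'\rangle=\alpha(1+O(c)).$$
*For $u\in\{0,\pm\frac18\}$, both $\pi\langle h,r(u)\rangle$ and $\pi\langle h',r(u)\rangle$ equal $1+u+O(\sqrt c)$, and*
$$(2\pi/\alpha)\langle t,r(u)\rangle=1+u-|u|+O(\sqrt c).$$

*Proof.* We use Bernstein's inequality or Gaussian concentration $O(L^2)$ times, each with failure probability $O(n^{-4})$.

*Forward pass.* Condition on the layers below $\ell$. The rows of $G_\ell$ are independent and symmetric under negation. So for vectors $y,y'$ determined by the lower layers,
$$\langle D_\ell G_\ell y,D_\ell G_\ell y'\rangle=\langle y,y'\rangle+O(\nu|y||y'|),\tag{1}$$
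and likewise for $D'_\ell$. This gives the norms of $h,h',t$, and $\langle t,h\rangle=O(L\nu)$. The same symmetry, together with $(a_+-b_+)^2+(a_--b_-)^2\le(a-b)^2$, shows that $|h-h'|$ grows by a factor of at most $1+O(\nu)$ per layer.

Let $(g,g',\tau)$ be centered Gaussian, with the Gram matrix of $(h_{\ell-1},h'_{\ell-1},t_{\ell-1})$ as covariance. Let $g^\perp$ be the component of $g'-g$ independent of $g$. Its standard deviation is at most $2\alpha$, and $gg'<0$ forces $|g|\le2|g^\perp|$. Integrating over $g$ first gives
$$\mathbb P(gg'<0)=O(\alpha),\qquad \mathbb E\big[|\tau||g'-g|;\ gg'<0\big]=O(\alpha^2).$$
Hence $D_\ell$ and $D_\ell'$ differ in $O(\alpha n)$ places. Also, $\langle t,h'-h\rangle$ changes by $O(\alpha^2+\nu)$ per layer. It starts at $\sin\alpha$, which gives the estimate for $\langle t,h'\rangle$.

Gaussian integration by parts yields
$$\mathbb E[\tau;\,g>0,g'>0]=\frac1{2\sqrt{2\pi}}\left(\frac{\mathbb E\tau g}{|h_{\ell-1}|}+\frac{\mathbb E\tau g'}{|h'_{\ell-1}|}\right),$$
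and $\mathbb E[\tau;g>0]=O(c\alpha)$. Let $I$ be the set of neurons in layer $\ell$ that are on at both inputs. Then
$$\sum_{i\in I}t_i=\frac\alpha2\sqrt{\frac n\pi}\,(1+O(c)),\qquad \sum_it_i=O(c\alpha\sqrt n),\qquad \sum_ih_i,\ \sum_ih_i'=\sqrt{\frac n\pi}\,(1+O(c)).\tag{2}$$

*Backward pass.* Let $\Pi_\ell$ project onto the span of $h_\ell,h'_\ell,t_\ell$, and condition on all the matrices $G_{\ell+1}\Pi_\ell$. With independent copies $G^\circ_{\ell+1}$, put
$$\tilde G_{\ell+1}=G_{\ell+1}(\mathrm{Id}-\Pi_\ell)+G^\circ_{\ell+1}\Pi_\ell.$$
These are Gaussian matrices, independent of each other and of the conditioning. In particular, $\tilde G_{\ell+1}$ is independent of $\delta_{\ell+1},\delta'_{\ell+1}$.

Let $y$ belong to an orthonormal basis of the range of $\Pi_\ell$. Then
$$\langle G_{\ell+1}^\top\delta_{\ell+1},y\rangle=G_{L+1}D_LG_L\cdots D_{\ell+1}G_{\ell+1}y=O(\nu),$$
by (1) and the independence of the last layer. Also $|\Pi_\ell G^{\circ\top}_{\ell+1}\delta_{\ell+1}|=O(\nu|\delta_{\ell+1}|)$. So replacing $G_{\ell+1}$ by $\tilde G_{\ell+1}$ changes $\delta_\ell$ by $O(\nu)$, and likewise $\delta'_\ell$.

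After this replacement, the coordinates of $(\delta_\ell,\delta'_\ell)$ are conditionally independent Gaussian pairs. Going down one layer therefore changes $|\delta|^2$ and $|\delta'|^2$ by $O(\nu)$, and increases $|\delta-\delta'|^2$ by at most $O(\alpha)$. By downward induction, the norms are $1+O(c)$ and $|\delta-\delta'|=O(\sqrt c)$.

Finally, the $i$th coordinate of $r_\ell(u)$ has conditional mean
$$(\pi n)^{-1/2}\,\big|D'_{\ell,ii}\,\delta'_{\ell+1}+uD_{\ell,ii}\,\delta_{\ell+1}\big|.$$
The norm here is $1+u+O(\sqrt c)$ for $i\in I$. It is $|u|+O(c)$ for neurons that are on only at $x$, and in each case it does not depend on $i$. The inner products of $r_\ell(u)$ with $h,h',t$ are within $O(\nu)$ of their means. Now use (2), noting that the entries of $h$ and $h'$ outside $I$ sum to $O(\sqrt{\alpha n})$. ∎

### B.2 The Step

Put $X=n^5$, $\xi=n^{-4}$ and $\eta=n^{-14}$. The examples are
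$$x_1=Xx,\qquad x_2=X(x+\xi v),\qquad x_3=Xx',$$
$$y_3=\frac{s}{\eta\lambda X},\qquad y_2=-\frac{64}{\alpha\xi}\,y_3,\qquad y_1=30y_3-y_2 .$$

Outside a further event of probability $O(Ln^{-3/2})$, all hidden pre-activations in §B.1 exceed $n^{-3}$ in absolute value. With the patterns held fixed, (1) shows that the biases contribute a vector of norm $O(L\sqrt n)$ to each layer. After division by $\lambda X$, this contribution and that of $\xi v$ are both $O(n^{-4})$. So in the actual network $x_1,x_2$ have pattern $D$ and $x_3$ has pattern $D'$. The bias contributions at $x_1$ and $x_2$ are equal, and thus enter the update with coefficient $y_1+y_2$.

Put $k_\ell=30h_\ell-(64/\alpha)t_\ell$. The terms $\eta\,\mathcal N(x_i)\nabla\mathcal N(x_i)$ have norm $O(n^{-2})$. Hence for $\ell\ge2$ the new weights are
$$W_\ell^+=G_\ell+s\big(\delta'_\ell h_{\ell-1}'^{\top}+\delta_\ell k_{\ell-1}^\top\big)+O(n^{-2}).\tag{3}$$
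In the first layer, $W_1^+/\lambda=G_1+O(s/(\alpha\lambda^2))=G_1+O(c\alpha)$. The new bias vectors have norm $O(\sqrt n)$.

### B.3 Folding

For an input in $[x_1,x_3]$, let $H_\ell$ be the new activations, and put
$$p_\ell=\langle h'_\ell,H_\ell\rangle,\qquad q_\ell=\langle k_\ell,H_\ell\rangle,\qquad u_\ell=q_\ell/p_\ell .$$
Call a closed subinterval an *$\ell$-crossing* if $p_\ell\ge\max(n,|H_\ell|/10)$ and $|u_\ell|\le\frac18$ throughout it, and $u_\ell$ takes the values $\frac18$ and $-\frac18$ at its two ends.

On the whole segment, $H_1/(\lambda X)=h_1+O(\alpha)$. At the ends this vector equals $h_1$ and $h_1'$ up to $O(c\alpha)$. By Lemma 7, $u_1$ runs from $30+O(c)$ to $-34+O(c)$. So a $1$-crossing exists.

On an $\ell$-crossing with $\ell<L$, (3) gives
$$H_{\ell+1}/(sp_\ell)=r_{\ell+1}(u_\ell)+O(1/s).$$
Thus $p_{\ell+1}/(sp_\ell)\ge\frac1\pi-\frac18-O(\sqrt c)>\frac16$ and $|H_{\ell+1}|/(sp_\ell)<\frac65$. The condition on $p$ therefore passes to layer $\ell+1$. Since $|k_{\ell+1}|/s=O(c)$, Lemma 7 shows that wherever $u_\ell=u\in\{0,\pm\frac18\}$,
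$$\frac{\pi}{sp_\ell}\,(p_{\ell+1},q_{\ell+1})=\big(1+u,\ 32|u|-2(1+u)\big)+O(\sqrt c).\tag{4}$$
So $u_{\ell+1}>1$ at both ends of the crossing, and $u_{\ell+1}<-\frac32$ at an interior point where $u_\ell=0$. By continuity, the crossing contains two disjoint $(\ell+1)$-crossings.

There are thus $2^{L-2}$ disjoint $(L-1)$-crossings. On each, (3) gives $\mathcal N=s(p_L+q_L)+O(p_L)$. By (4), this is positive at both ends and negative at an interior point. That gives $2^{L-1}$ sign changes. ∎

## C Proof of Theorem 5

Write the input space as $\mathbb R^d\oplus\mathbb R\oplus\mathbb R^5\oplus\mathbb Re$. The second summand is the constant coordinate in the theorem. Call the last three outputs *spare*, and write $\hat x=x/|x|$.

Let $K$ be the least multiple of $4$ with $K\ge2w+2$. For each *label* $0\le k<K$, let $x_k=(1,k,\dots,k^4)\in\mathbb R^5$. Let $a_k\in\mathbb R^5$ be the normalized coefficient vector of $t\mapsto\frac12-(t-k)^4$. Then
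$$\langle a_k,x_k\rangle>0>\langle a_j,x_k\rangle\qquad(j\ne k).$$
Before normalization, $i\mapsto\langle a_i,x\rangle$ ranges over all polynomials of degree at most four as $x$ varies. Use the polynomials $-1$ and $\frac12-(i-j)^2(i-k)^2$. They show that any set of at most two labels is *selected* by some $x\in\mathbb R^5$, in the sense that $\langle a_i,x\rangle$ is positive on the set and negative off it.

### C.1 Erasing the Initialization

Let $A_\ell$ be the set of neurons in layer $\ell$ with positive initial bias. Fix an orthonormal pair $V$ of inputs and a pair $O$ of spare output coordinate vectors.

**Lemma 8.** *There is an event $\mathcal E_1$ of probability $1-O(n^{-2})$ on which $|A_\ell|\ge n/3$, and on which there are a random $r_0>0$ and orthonormal pairs $U_\ell\in\mathbb R^{A_\ell\times2}$ with these properties.*

*(a) Given $\mathcal E_1$ and the sets $A_\ell$, the $U_\ell$ are independent and uniformly distributed.*

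*(b) Let $r<r_0$ and $0<\kappa\le1$. For small $\rho$, a path from $\rho\theta_0$ can be followed using only $\rho,r,\kappa$. As $\rho\to0$, its endpoint tends to $rB(U,\operatorname{diag}(1,\kappa),V,O)$, with all other parameters zero.*

*Proof.* First take $\rho=1$ and consider the linear network on the $A_\ell$, without biases and with inputs restricted to the span of $V$. Put $F=PV$, and let $\lambda\ge1$ and $\nu$ be as in Appendix B. Our hypothesis makes $L\nu$ small.

*Fixing the product.* With probability $1-O(n^{-2})$:

- $|A_\ell|=\frac n2(1+O(\nu))$ for all $\ell$;
- the singular values of $W_\ell\cdots W_1V$ lie in $[\lambda/2,2\lambda]$ for $\ell\le L$;
- $|F|=O(\lambda\nu)$;
- $\|W_j\cdots W_i\|=O(\sqrt L)$ for $2\le i\le j\le L$.

The first three follow from concentration, one layer at a time. For the last we use a device from [3]. Put $q=\lceil n/L\rceil$. For a fixed unit vector $y$, chi-squared moments give
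$$\mathbb E|W_j\cdots W_iy|^{2q}\le\prod_{\ell=i}^j\big(2(|A_\ell|+2q)/n\big)^q=e^{O(q)}.$$
Markov's inequality and a net of size $5^q$ bound the norm on any fixed $q$ coordinates by $O(1)$, except with probability $e^{-q}$. Split the coordinates into $L$ such blocks.

A perturbation of total size $O(\nu)$ changes $W_L\cdots W_1V$ by $O(L\nu\lambda)$, as one sees by expanding the product. On such a ball, the last layer alone gives $dF\,dF^\top\succeq(\lambda/4)^2I$. By Lemma 2(a), regression drives $F$ to $t_0^{L+1}O$, where $t_0^{L+1}=n_{\rm in}^{-1/2}$. Let $\mathcal E_1$ be the event that the four estimates hold.

*Growing.* Lift the path $F=t^{L+1}O$ for $t\ge t_0$. Since $F$ has rank two, the last layer makes $dF$ onto. The rescaled weights $\psi=W/t$ have $F(\psi)=O$ and imbalances $O(t^{-2})$. By Lemma 3(b) they stay in a compact set.

By homogeneity, $t\dot\psi=\Xi(\psi)$ for a smooth field $\Xi$. By Lemma 3(b,c), $\Xi$ vanishes at the points of this set with zero imbalance. Łojasiewicz's inequality [6] bounds the distance to the zero set of a polynomial, on a compact set, by a constant times a positive power of its absolute value. Hence $|\Xi(\psi)|=O(t^{-\beta})$ for some $\beta>0$, and $\psi$ converges to some $B(U,I,V,O)$.

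This construction commutes with independent orthogonal changes of basis in the spaces $\mathbb R^{A_\ell}$. These preserve the initial law and $\mathcal E_1$. This proves (a).

*Restoring the biases.* Now start from $\rho\theta_0$. The constants below may depend on $\theta_0$. While the weights are small and the hidden biases change by a small fraction, inputs near $0$ have pattern $(A_\ell)$. Let $m=\mathcal N(0)$.

For the first phase, use $\pm\xi$ times the columns of $V$ as inputs, with $\xi$ small, and choose the labels so that the loss is
$$2|m|^2+\xi^2|PV-(\rho t_0)^{L+1}O|^2.$$
The derivative of $m$ in the output bias is the identity, and its other derivatives are $O(\rho)$. The second term moves the weights a distance $O(\rho)$, by the inequality in the proof of Lemma 2. It follows that $\int|m|\,dt=O(\rho)$. So the first term exerts a total force $O(\rho^2)$ on the weights and hidden biases. By Grönwall's inequality, with the same length bound for the tail, the final $W/\rho$ tends to its value without biases.

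For the second phase, lift $(PV,m)=(t^{L+1}O,0)$ for $\rho t_0\le t\le r$. The shortest bias velocity that keeps $m=0$ has size $O(\rho|\dot W|)$. So $\dot W$ minimizes a quadratic form within $O(\rho^2)$ of the Euclidean one. The biases change by $O(r\rho)$, which preserves the pattern when $r<r_0$. By Lemma 3(a) the imbalances stay $O(\rho^2)$. Hence
$$t\dot\psi=\Xi(\psi)+O(\rho^2)=O\big((\rho/t)^\beta+\rho^2\big).$$
For fixed $T$, the path up to time $\rho T$ converges to the path without biases. Afterwards $\psi$ moves by $O(T^{-\beta}+\rho^2\log(1/\rho))$. So $\psi(r)\to B(U,I,V,O)$.

Finally, steer $\Sigma$ to $\operatorname{diag}(1,\kappa)$ with base input $0$, using Lemmas 1 and 3(c). This leaves the biases fixed. All parameters outside the linear network remain $O(\rho)$. ∎

### C.2 A Tree of Sectors

In each layer we define a binary tree of *classes* of neurons, each carrying orthonormal vectors $u,\omega$. The root is $A_\ell$, with $(\omega,u)=U_\ell$. The children of a class are $\{\omega>0\}$ and $\{\omega<0\}$. A child's pair $(u,\omega)$ is obtained by applying Gram–Schmidt to the restriction of its parent's $(|\omega|,u)$. Thus $u>0$ in every class except the root.

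**Lemma 9.** *There is a deterministic subtree with $K$ leaves such that, on an event $\mathcal E\subseteq\mathcal E_1$ of probability $1-O(n^{-2})$, the following holds in every layer. Each class of the subtree has at least three neurons, and its vector $\omega$ has no zero entry.*

*Proof.* Realize $U_\ell$ by applying Gram–Schmidt to a matrix with independent standard Gaussian rows $\zeta_i\in\mathbb R^2$. All our vectors are then linear functionals of the $\zeta_i$, and each class consists of the points in a sector. Since $\omega\perp u$, a sector is cut along the ray through $\sum_iu_i\zeta_i$.

Apply Bernstein's inequality to the arcs of a grid with $n$ points. Simultaneously for all layers and sectors, a sector of angle $\vartheta$ contains $|A_\ell|\vartheta/2\pi$ points and has $\sum|\zeta_i|^2=|A_\ell|\vartheta/\pi$, up to errors $O(\sqrt{n\vartheta\log n}+\log n)$.

The first two rounds of cuts give four sectors of angle close to $\pi/2$. Assign $K/4$ leaves to each. From then on, when a class has $k\ge2$ leaves, give its positive child the integer nearest to $2k/3$.

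In each of these sectors, $u$ vanishes on one edge and $\omega$ is positive on that edge. Measure angles $\varphi$ from it. The cut has direction $\sum_i|\zeta_i|^2\sin\varphi_i\,(\cos\varphi_i,\sin\varphi_i)$. By summation by parts, the positive child receives the fraction
$$\frac1\vartheta\arg\int_0^\vartheta\sin\varphi\,(\cos\varphi,\sin\varphi)\,d\varphi+O\Big(\sqrt{\tfrac{\log n}{n\vartheta}}\Big)$$
of the angle. The main term is $\frac23+O(\vartheta^2)$, and is bounded away from $0$ and $1$ for $\vartheta\le2$.

We claim that $\vartheta\ge c_0k/K$ throughout, for an absolute constant $c_0$. Suppose this holds for the ancestors of a class, and take $C$ large in terms of $c_0$. Each cut along the branch multiplies $\vartheta/k$ by a factor that is bounded below and equals $1+O(\vartheta^2+k^{-1/2})$. Both $\vartheta$ and $k$ decrease geometrically. So the product of these factors is bounded below independently of $c_0$, which closes the induction. Every class therefore has at least three points.

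For fixed index sets, a zero entry of $\omega$ at $\zeta_j$ is a polynomial condition. It is not an identity: as $\zeta_j\to0$, the cut has a limit independent of the direction of $\zeta_j$. So it has probability zero. ∎

### C.3 Splitting the Network

Until §C.5 we work on $\mathcal E$, in the *ideal network*: the ReLU network on the $A_\ell$ without biases. A *plan* is a number $\kappa$ together with a curriculum, run from $B(U,\operatorname{diag}(1,\kappa),V,O)$. A curriculum adapts to weights multiplied by $R$ if we multiply its labels by $R^{L+1}$ and its durations by $R^{-2L}$.

A node of the tree gives one class in each layer, and hence a subnetwork, which we also call a class. It is *parked with label $k$* if it equals $B((u,\omega),I,(a_k,e),O_k)$ for a known pair $O_k$ in the span of $O$. A parked class is entirely on at $x_k$. Its first layer is strictly off at every other $x_j$.

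Call a network *inhibitory* if all weights between different classes are strictly negative. Let $\Theta$ be a random network with no weights between classes. We call $\Theta$ *attainable* if for every $\varepsilon>0$ there are a plan and a number $R>1/\varepsilon$ such that, outside a subset of $\mathcal E$ of probability $\varepsilon$, the flow is regular and ends at an inhibitory $\theta$ with $|\theta/R-\Theta|<\varepsilon$.

In an inhibitory network, suppose an input keeps some classes entirely on and makes the first layer of the others strictly negative. Then the others are strictly off in all layers, and every weight touching them is frozen. Therefore, to continue from an attainable $\Theta$, *we may start exactly at $\Theta$ and treat the unselected classes as off*. Continuity transfers the conclusion to nearby inhibitory networks.

**Lemma 10.** *The network in which the $K$ leaves are parked with distinct labels is attainable.*

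*Proof.* We show how to replace a parked class $k$ by its two children, with labels $k$ and an unused label $k'$. All training inputs will be close to the cone spanned by $x_k$ and $x_{k'}$, where the other classes are off.

*Step 1: separate the children.* Put $x=x_k+x_{k'}$. Choose a unit vector $v\in\mathbb R^5$ orthogonal to $x$ with $\langle v,x_k\rangle>0>\langle v,x_{k'}\rangle$. By Lemmas 1 and 3(c), we can do the following in order:

1. Turn $a_k$ to $\hat x$, with base input $x_k$.
2. Turn $e$ to $v$, with base input $x$.
3. Lower the first singular value to $\kappa$, with base input $x$.

Throughout, the pre-activations at the base input are positive multiples of $u$. The hidden weights are now $\omega_\ell\omega_{\ell-1}^\top+\kappa u_\ell u_{\ell-1}^\top$. For small $\kappa$, all weights between the two children are strictly negative. Moreover, $x_k$ selects the positive child and $x_{k'}$ selects the negative child. The root starts in this form if we take $k=0$, $k'=1$ and $V=(v,\hat x)$ in Lemma 8.

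We treat the positive child first. While it is entirely on, the spans of its pairs $(u,\omega)$ are invariant. In these bases, and a known orthonormal basis $(o,o')$ of the span of $O$, its weights are
$$M_1=T_1\Sigma(v,\hat x)^\top,\qquad M_\ell=T_\ell\Sigma T_{\ell-1}^\top,\qquad M_{L+1}=\Sigma T_L^\top .$$
Here $\Sigma=\operatorname{diag}(1,\kappa)$, and the $T_\ell$ are unknown upper triangular matrices with positive diagonal.

*Step 2: grow the first direction.* Train to convergence on the single example $(\hat x_k,R^{L+1}o)$. When $\kappa=0$, the network is a chain of positive scalars whose squares increase at equal rates. The child stays on, and each scalar ends at $R+O(1/R)$.

Now fix $R$ and let $\kappa$ be small. The residual $g\in\mathbb R^2$ obeys $\dot g=-\mathcal Kg$ with $\mathcal K\succeq|h_L|^2I$. By continuity and Lemma 2(a), the whole trajectory stays close to the one for $\kappa=0$, and $\int|g|=O(1)$.

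We claim that $\det M_\ell>0$ at the end for $\ell\ge2$. Let $\chi$ be the largest absolute value of an entry involving a second hidden or output coordinate. Initially $\chi=O(\kappa)$. The formula for the gradient gives
$$\dot\chi=O(\chi|g|+|g_2|),\qquad \mathcal K_{21}=O(\chi),\qquad \tfrac d{dt}(M_\ell)_{22}=O\big(\chi(\chi|g|+|g_2|)\big).$$
The equation for $g_2$ gives $\int_0^t|g_2|=O(\kappa+\int_0^t\chi|g|)$. By Grönwall's inequality, $\chi=O(\kappa)$ at all times. The entry $(M_\ell)_{22}$ starts at a fixed positive multiple of $\kappa$ and changes by $O(\kappa^2)$. This proves the claim.

Divide all weights by $R$. As $\kappa\to0$ and then $R\to\infty$, the imbalances tend to zero, $M_1\to e_1\hat x_k^\top$, and $M_\ell\to e_1e_1^\top$ for $\ell\ge2$. We have $P\hat x_k=o$ and $Pe=0$ exactly.

*Step 3: grow the second direction.* Let $\mu$ be small. Using the inputs $\hat x_k$ and $\hat x_k+\xi e$, lift the path
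$$(P\hat x_k,Pe)=(o,\tau o'),\qquad0\le\tau\le\mu^{L+1}.$$
The first layer makes the differential onto whenever $M_2,\dots,M_{L+1}$ are invertible. This holds at $\tau=0$ by Step 2, and for $\tau>0$ because $P$ has rank two. In particular, their determinants stay positive.

We show that the lift is short. Regard $M_1$ as a $2\times2$ matrix in the basis $(\hat x_k,e)$. Suppose every $M_\ell$ is within $\frac1{10}$ of $e_1e_1^\top$. Then each maps the cone $\{|y_2|\le|y_1|\}$ into $\{|y_2|\le|y_1|/5\}$. Let $h_\ell$ and $t_\ell$ be the images of $\hat x_k$ and $e$ in layer $\ell$. Each $h_\ell$ lies in the narrow cone. No $t_\ell$ lies in the wide cone, since $t_{L+1}=\tau o'$. So the vector $t_\ell^*$ with $\langle t^*_\ell,h_\ell\rangle=0$ and $\langle t^*_\ell,t_\ell\rangle=1$ has norm at most $2/|t_\ell|$.

Some layer has $|t_\ell|/|t_{\ell-1}|\le\tau^{1/(L+1)}$. Moving only that layer, with velocity $\tau^{-1}t_\ell t_{\ell-1}^{*\top}$, produces the required derivative $(0,o')$. The lift has the shortest such velocity, so its speed is at most $2\tau^{1/(L+1)-1}$. Its length is thus at most $2(L+1)\mu$. For small $\mu$, the supposition persists, the lift exists to the end, and the child stays on.

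*Step 4: park.* Let $\kappa\to0$ and then $R\to\infty$. By Lemma 3(a,b), every limit point of the result has
$$M_\ell=Q_\ell\operatorname{diag}(1,\mu)\,Q_{\ell-1}^\top,\qquad Q_0=Q_{L+1}=I,$$
with each $Q_\ell$ orthogonal. Step 3 gives $Q_\ell e_1=e_1+O(\mu)$ and $\det Q_\ell=1$. Hence $Q_\ell=I+O(\mu)$.

With base input $x_k$, steer the second singular value to $1$, and turn $\hat x_k$ to $a_k$. Up to an error that vanishes in these limits and as $\mu\to0$, the child is parked at scale $R$. In particular it is off at $x_{k'}$, so we can treat the negative child in the same way.

Finally, scale every other class $j$ by $R$, with base input $x_j$. The weights between classes have been frozen. They are still negative, and they vanish in the limit after division by $R$. Induction over the tree of Lemma 9 completes the proof. ∎

### C.4 Controlling the Known Network

We continue to steer with Lemma 3(c). Let the second singular value of every leaf tend to zero. Turn $a_0$ to $e$ with base input $x_0+e$, and from now on write $a_0=e$. Turn the output vectors so that $o_1,\dots,o_{K-1}$ are pairwise independent in the span of $O$, and $o_0$ is the third spare output.

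Let $M^0$ be the network of width $K$ with first-layer rows $a_k$, identity hidden matrices, and output columns $o_k$. We call its $k$th chain of neurons *channel $k$*. Our attainable network is the image of $M^0$ under the isometry that replaces each neuron by the vector $u$ of the corresponding class. These vectors are positive on their classes and have disjoint supports. So the isometry preserves functions, regularity and gradients, and we may work in width $K$.

For sets $S$ of at most three channels with $0\in S$, consider the polynomial vector fields $X_{S,Y}=\nabla\langle Y,P_S\rangle$. At each of the $KL$ neurons, they conserve the squared norm of the incoming weights minus that of the outgoing weights. The gradients of these $KL$ functions are independent at $M^0$. They generate the positive rescalings of neurons, which preserve the network function.

**Lemma 11.** *The fields $X_{S,Y}$ and their iterated Lie brackets span at $M^0$ a space of codimension $KL$.*

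*Proof.* Fix channels $j\ne k$. Choose $v\in\operatorname{span}(a_j,a_k)$ and $o\in\operatorname{span}(o_j,o_k)$ with
$$\langle v,a_j\rangle=\langle o,o_k\rangle=1,\qquad\langle v,a_k\rangle=\langle o,o_j\rangle=0 .$$
Define directions $E_1,\dots,E_{L+1}$ in parameter space as follows:

- $E_1$ adds $v$ to row $k$ of the first layer.
- $E_\ell$, for $2\le\ell\le L$, increases the weight from $j$ to $k$ in layer $\ell$.
- $E_{L+1}$ adds $o$ to column $j$ of the last layer.

Let $Z=X_{\{0,j,k\},\,ov^\top}$. At the network obtained from $M^0$ by multiplying channels $j$ and $k$ by $\lambda_j$ and $\lambda_k$,
$$Z=\sum_{\ell=1}^{L+1}\lambda_j^{\ell-1}\lambda_k^{L+1-\ell}E_\ell .\tag{5}$$

Put $i=0$ if $0\in\{j,k\}$, and $i=j$ otherwise. Let $X=X_{\{0,i\},\,o_ia_i^\top}$. Its trajectory $M(t)$ through $M^0$ scales channel $i$ and changes nothing else. Its potential $\langle o_i,P_{\{0,i\}}a_i\rangle$ is invariant under translation by each $E_\ell$, so $dX\,E_\ell=0$. By induction,
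$$(\operatorname{ad}_X^{\,m}Z)(M(t))=\frac{d^m}{dt^m}Z(M(t)).$$
By analyticity, these brackets at $M^0$ span the same space as the vectors $Z(M(t))$. By (5) and the Vandermonde determinant, that space contains every $E_\ell$. So the span contains every direction that changes one weight between different channels.

Modulo these directions, $X_{\{0\},Y}$ and $X_{\{0,j\},Y}-X_{\{0\},Y}$ give $\nabla\langle Y,P_{\{j\}}\rangle$ for every channel $j$. As $Y$ varies, these span $n_{\rm in}+3$ dimensions, the dimension of the manifold of rank-one $4\times n_{\rm in}$ matrices. A channel has $n_{\rm in}+3+L$ parameters, so the codimension is $KL$. ∎

To use these fields we need regular base inputs. Each allowed $S$ is selected in the first layer by some $x_S\in e+\mathbb R^5$. For each $j\ge1$ in turn, follow $X_{\{0,j\},Y}$ for a short time $\gamma$, with $Y=-(o_0a_j^\top+o_ja_0^\top)$. The weights between channels $0$ and $j$ decrease at rate $1+O(\gamma)$, so the ideal network remains inhibitory.

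We arrive at $M^\gamma=M^0+O(\gamma)$, which has these properties:

- Weights between channel $0$ and the other channels are strictly negative.
- All other weights between channels vanish.
- Weights on the first $d+1$ inputs and on the first output vanish.

Fix $\gamma$ small. Channel $0$ now keeps unselected channels strictly off. So each $x_S$ is regular with pattern $S$ on a full neighborhood of $M^\gamma$, and we no longer need the network to be inhibitory.

By Lemma 11 and continuity, the brackets span the tangent spaces of the level set of the conserved functions near $M^\gamma$. The Chow–Rashevskii theorem [2, Ch. 5] states that if fields and their brackets span every tangent space of a connected manifold, then any two points are joined by finitely many forward or backward trajectories. Our family is closed under $Y\mapsto-Y$. By Lemma 1, we can therefore reach every nearby point of the level set. The rescaling orbits are transverse to this set. Hence **we can reach a rescaled copy of every network sufficiently close to $M^\gamma$.**

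### C.5 Completion of the Proof

*Writing $f$ near $M^\gamma$.* Let $W^*_\ell,b^*_\ell,h^*_\ell$ be the weights, biases and activations of the target. Among the channels other than $0$, choose one constant channel and two banks of $w$ channels. Let $s$ be small.

Give the constant channel weight $s$ on the constant input. At the input $(x,1,0,\dots,0)$, its value in layer $\ell$ is $sc_\ell$, with $c_\ell>0$ independent of $s$. We arrange that in layer $\ell$, bank $\ell\bmod2$ holds $s^{\ell+2}h^*_\ell(x)$ and the other bank holds zero.

- In layer $1$, add $s^3(W_1^*,b_1^*)$ to the rows of bank $1$.
- In layer $\ell\ge2$, give the empty bank the weights $sW_\ell^*$ from the full bank, and $s^{\ell+1}b^*_\ell/c_{\ell-1}$ from the constant channel.
- In the same layer, give the previously full bank the weights $-s$ from the constant channel. Its pre-activations are $O(s^3)-s^2c_{\ell-1}<0$ on $[0,1]^d$, so it is erased.
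- Give the first output the weights $sW^*_{L+1}$ from the full bank, and $s^{L+2}b^*_{L+1}/c_L$ from the constant channel.

Channel $0$ and the unused channels stay at zero. The first output is $s^{L+3}f(x)$, and all the changes are $O(s)$. Fix $s$ so small that §C.4 applies.

We now have a regular plan whose endpoint, divided by some large $R$, is as close as we wish to a fixed copy of this network. It fails on an arbitrarily small part of $\mathcal E$. Adapt it to the scale $r$ defined by $(rR)^{L+1}s^{L+3}=1$. Since $R$ can be taken arbitrarily large, we also have $r<r_0$ outside an event of arbitrarily small probability. The first output at the endpoint is then within $\varepsilon/2$ of $f$.

*Returning to the actual network.* Run the curriculum of Lemma 8 and then this plan. In the plan, multiply all inputs and labels by a large number $\Lambda$, and divide the durations by $\Lambda^2$. Measured in the original time, the biases then act at size $b/\Lambda$ and move at speed $O(1/\Lambda)$.

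Extend the ideal trajectory $\bar W(t)$ by zeros on the neurons outside the $A_\ell$. If $W$ is near $\bar W(t)$, regularity ensures that the neurons in the $A_\ell$ have the ideal pattern. Every other neuron has incoming and outgoing weights $O(|W-\bar W|)$. So whichever of them are on, and whichever value in $[0,1]$ is used for the derivative of ReLU at zero, the weight gradient differs from the ideal one by $O(|W-\bar W|+|b|/\Lambda)$.

By the discrete Grönwall inequality, gradient descent therefore ends arbitrarily close to the ideal endpoint, with arbitrarily small biases. It suffices to take $\rho$ small, the curriculum of Lemma 8 accurate, $\Lambda$ large, and finally $\eta$ small. The total failure probability is $O(n^{-2})$ plus terms we can make arbitrarily small, and so is at most $1/n$.

*Weight decay.* With decay rate $\lambda_0>0$, start from $\theta_0$ with an empty task of duration $\lambda_0^{-1}\log(1/\rho)$. As $\eta\to0$, this leads to $\rho\theta_0$. Then run the curriculum above with each example repeated $N$ times and each duration divided by $N$. The decay becomes a perturbation of relative size $O(1/N)$, which the same Grönwall estimates absorb. ∎
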